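\documentclass[amsmath,amssymb,twocolumn,notitlepage,prl]{revtex4-1}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Remembering Less to Learn More: Exponential Speedup from Purified Access under Bounded Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For deciding a property of a quantum state $\rho$, a unitary that prepares a purification of $\rho$ offers at most a quadratic advantage over copies of $\rho$, provided that quantum memory is free. We show that the advantage can be exponential when memory is bounded. For every constant $w$ we construct a promise problem on $n$-qubit states that is solved with certainty by $n^{O(w)}$ purified queries on $O(n+a)$ qubits. Here $a$ is the size of the purifying register, the constant in the space bound does not depend on $w$, and the algorithm works for every purification. In contrast, any algorithm that receives copies of $\rho$ one at a time and keeps $wn$ qubits of quantum memory needs $2^{\Omega(n/w^3)}$ copies, even with unlimited classical memory. The states encode graphs whose vertices are named by unknown vectors. We prove that, for random names, a bounded-memory learner can be simulated by a classical machine with a few pebbles, while a purification supports a coherent quantum walk. It follows that neither sample-to-query lifting nor random purification can run in linear memory with polynomially many copies.
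\end{abstract}

\maketitle

The cost of learning a nonlinear property of a state $\rho$ depends on how $\rho$ is supplied. Zhang, Wu, Zhou and Yuan~\cite{ZWZY} showed that $\Tr(\rho^kO)$ can be estimated to constant accuracy with $O(\sqrt k)$ queries to a unitary that prepares a purification of $\rho$, while order $k$ copies are necessary (see also Ref.~\cite{Wang}). They asked how far the two kinds of access can be separated. If only copies and queries are counted, the answer is known. By sample-to-query lifting~\cite{WZ,TWZ,CWZ}, every problem solved by $Q$ purified queries is solved by $O(Q^2)$ copies. That simulation, however, processes all the copies jointly, whereas the algorithms compared in Ref.~\cite{ZWZY} can run on a few registers. This leaves a basic question: \emph{How much stronger is purified access when the two learners have comparable quantum memory?}

The closest earlier result is by Liu, Gong, Du and Cai~\cite{LGDC}. They found exponential advantages when the purifying register has constant size, against learners that keep less than one copy in memory and interact with at most two copies per experiment. Their protocols perform tomography on the small purifying register, and their tasks, such as purity estimation, are easy once a whole copy can be stored. Other work on bounded memory compares learners within the sample model~\cite{CCHL,CCHL2,AS,TS,Hier}.

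Here we prove an exponential separation with neither restriction. The purification is arbitrary and may be as large as the system, and the competing learner may keep any fixed number of copies' worth of qubits coherent for the whole run.

\vspace{0.2cm}
\noindent\textbf{Main results---}Logarithms are to base two. We compare the following models.

\begin{definition}[Access models]
A \emph{query algorithm} calls controlled $U_\rho$ and $U_\rho^\dagger$, where $U_\rho\ket0=\ket\rho$ purifies the $n$-qubit state $\rho$ with $a$ further qubits. It must be correct for every such $U_\rho$.

A \emph{streaming algorithm with $S$ qubits of memory} receives copies of $\rho$ one at a time. At each step it applies a quantum instrument with finitely many outcomes, which maps the memory and the new copy to the memory. The instrument and the final answer may depend on all earlier outcomes. Classical memory, and workspace within a step, are unlimited.
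\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $C,c>0$ with the following property. For all integers $w\ge1$, even $m\ge8$ and $n\ge Cw^3(m+\log w)$, there is a promise problem on $n$-qubit states such that:
\begin{enumerate}
\item[(i)] A query algorithm solves it with certainty using at most $Q=m^{Cw}$ queries and $C(n+a)$ qubits.
\item[(ii)] $O(Q^2)$ copies of any purification $\ket\rho$, received one at a time, solve it with probability $9/10$ using $C(n+a)$ qubits.
\item[(iii)] Every streaming algorithm with $wn$ qubits of memory that solves it with probability $2/3$ needs at least $c\,2^m/w$ copies of $\rho$.
\end{enumerate}
\end{theorem}

For constant $w$ and $m=\Theta(n/w^3)$, this is $n^{O(w)}$ queries against $2^{\Omega(n/w^3)}$ copies. If $a=O(n)$, the streaming algorithm may be given any constant multiple of the memory of the query algorithm. Part (ii) shows that the advantage comes from the purification and does not need $U_\rho^\dagger$.

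The problem is to evaluate a recursively defined graph. Fix $\alpha=(1,0,0)$ and $\beta=(0,1,0)$ in $\F_2^3$.

\begin{definition}[Gadgets]\label{def:gadget}
The gadget $G_0(b)$ of depth $0$ and value $b\in\{0,1\}$ is a single vertex, its root, carrying the bit $b$. For $j\ge1$, the gadget $G_j(b)$ has layers $X_0,\dots,X_m$.
\begin{itemize}
\item $X_0$ is a single vertex, the root, with coordinate $\alpha$.
\item $X_1,\dots,X_{m-1}$ each have eight vertices, with coordinates running over $\F_2^3$.
\item $X_m$ is a single vertex, the sink, with coordinate $\alpha$ if $b=1$ and $\beta$ if $b=0$.
\end{itemize}
For each $t\in[m]$, $x\in X_{t-1}$ and $y\in X_t$, attach a new \emph{child} $G_{j-1}(x\cdot y)$, where $x\cdot y$ is the inner product of the coordinates. If $z$ is the root of this child, the triple $(x,y,z)$ is a \emph{link} of depth $j$ and position $t$.
\end{definition}

Set $k=5w+5$. Take all links of $G_k(b)$ and its descendants, and add a top link $(z,z,z)$ of depth $k+1$, where $z$ is the root of $G_k(b)$. There are $R\le2(64m)^k$ links and at most $3R$ vertices. The \emph{label} $\ell_e$ of a link $e=(e_1,e_2,e_3)$ lists its depth and position, and at depth $1$ also the bit carried by $e_3$. Coordinates do not appear in labels.

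Let $d=2^{\lfloor n/4\rfloor}$, name the vertices by unknown orthonormal vectors $\ket{\varphi_v}\in\mathbb C^d$, and write $\varphi_v=\ket{\varphi_v}\bra{\varphi_v}$. The input is
\begin{equation}\label{eq:rho}
\rho=\frac1R\sum_e\ket{\ell_e}\bra{\ell_e}\otimes\varphi_{e_1}\otimes\varphi_{e_2}\otimes\varphi_{e_3},
\end{equation}
with the label stored in the remaining qubits. The task is to find $b$.

The lower bound has two parts. The first says that a learner can remember an unknown name only by storing it. A \emph{$W$-pebble machine} is a classical randomized algorithm with unlimited memory that holds at most $W$ vertices. When a vertex arrives, the machine sees any accompanying label and learns which held vertices are equal to the new one. It then chooses at most $W$ vertices to keep. It learns nothing else about their identities.

\begin{theorem}[Reduction to pebbles]\label{thm:pebble}
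There is an absolute constant $C_0$ with the following property. Let $W\ge1$, $L\ge3$, $r=W+1$ and $d\ge(Lr)^{C_0r^3}$. Consider a streaming algorithm with memory dimension at most $d^W$ that receives $\varphi_{v_1},\dots,\varphi_{v_L}$ together with classical labels. There is a $W$-pebble machine whose acceptance probability, on every sequence of vertices and labels, is within $1/100$ of that of the algorithm averaged over independent Haar-random $\ket{\varphi_v}\in\mathbb C^d$.
\end{theorem}

\noindent To prove this, we purify the random names by bosonic particles, in the spirit of compressed oracles~\cite{Zhandry}. A memory of dimension $d^W$ cannot be maximally entangled with $W+1$ particles. We use this to remove particles, almost without affecting the output, until at most $W$ remain. Their vertices are the pebbles.

\begin{theorem}[Pebble lower bound]\label{thm:lower}
Let $W+3\le k$ and $\theta=2^{6-m}$. Suppose that a $W$-pebble machine receives the labels and vertices of $N$ independent uniformly random links. Its acceptance probabilities for $b=0$ and $b=1$ differ by at most $e^{6kN\theta}-1$.
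\end{theorem}

\noindent By induction, evaluating a child takes all the pebbles. While doing so, the machine remembers only one link of the parent. To compare the root with the sink it must cross the layers one vertex at a time, and each layer at least halves the information it carries. Losing one pebble per level of a recursion is an idea from lower bounds for graph automata~\cite{CR,BS}. The gadget combines a Forrelation-type chain~\cite{AA} with recursion as in Fourier sampling~\cite{BV}. Both theorems are proved in the End Matter.

\vspace{0.2cm}
\noindent\textbf{Quantum Algorithm---}Every purification of Eq.~\eqref{eq:rho} has the form
\[
\ket\rho=\frac1{\sqrt R}\sum_e\ket e,\qquad
\ket e=\ket{\ell_e}\ket{\varphi_{e_1}}\ket{\varphi_{e_2}}\ket{\varphi_{e_3}}\ket{\eta_e},
\]
with unknown orthonormal $\ket{\eta_e}$. We run a quantum walk~\cite{Szegedy} on the span of the states $\ket e$. It uses a main register $A$ and a second register $B$, which is in the state $\ket\rho$ between operations.

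For $i,i'\in\{1,2,3\}$, let $V_{ii'}$ swap the $i$th name in $A$ with the $i'$th name in $B$, and then swap $A$ with $B$. Orthonormality of the names and of the $\ket{\eta_e}$ gives
\begin{equation}\label{eq:block}
\bra\rho_BV_{ii'}\ket e_A\ket\rho_B=\frac1R\sum_{e':\,e'_{i'}=e_i}\ket{e'}_A .
\end{equation}
Since $V_{ii'}^\dagger=V_{i'i}$, the span of the links is invariant under this block and its adjoint. A controlled reflection about $\ket\rho_B$ costs two queries.

For $y\in X_t$ in a gadget of depth $j$, let $\ket{\mathrm{in}\,y}$ be the normalized sum of the links of that gadget at position $t$ that contain $y$. Define $\ket{\mathrm{out}\,y}$ in the same way at position $t+1$. Multiply Eq.~\eqref{eq:block} on both sides by projectors that fix the depth and, where needed, the position. On the span of the links this gives the following operators, each multiplied by a known number that is at least $1/R$.
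\begin{itemize}
\item \emph{Descend}, from $V_{31}$: $\ket e\mapsto\ket{\mathrm{out}\,e_3}$ for links $e$ of depth $j+1$.
\item \emph{Advance}, from $V_{21}$: the partial isometry $\ket{\mathrm{in}\,y}\mapsto\ket{\mathrm{out}\,y}$ for a given depth and layer.
\item The projectors $P_{\rm out}$ and $P_{\rm in}$, from $V_{11}$ and $V_{22}$, onto the span of the out-states or in-states at a given depth and position.
\end{itemize}
By exact amplification (Lemma~\ref{lem:amp}), $O(R)$ queries implement Descend and Advance on their initial spaces, and likewise the reflections about $P_{\rm out}$ and $P_{\rm in}$. These operations return $B$ to $\ket\rho$ and their ancillas to $\ket0$.

Let $D_j$ multiply each link of depth $j$ by $(-1)^{b'}$, where $b'$ is the value of its child. We implement $D_1$ by reading the label. Given $D_j$, we implement $D_{j+1}$ as follows.
\begin{enumerate}
\item Descend and apply $D_j$.
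\item For $t=2,\dots,m-1$, advance to position $t$ and apply $\sqrt8\,P_{\rm in}D_jP_{\rm out}$ by exact amplification.
\item Advance to position $m$ and apply $D_j$.
\item Apply $I-2P_{\rm in}$, and undo steps 1--3.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Start from a link whose child has value $b'$. Step 1 produces $8^{-1/2}\sum_{y\in X_1}(-1)^{\alpha\cdot y}\ket{\mathrm{in}\,y}$. At the positions in step 2,
\[
\bra{\mathrm{in}\,y}D_j\ket{\mathrm{out}\,x}=\tfrac18(-1)^{x\cdot y}=H_{yx}/\sqrt8,
\]
where $H$ is the $8\times8$ Hadamard unitary. Each round therefore applies $H$. Since $1/\sqrt8\ge\sin(\pi/10)$, a round takes five calls to $D_j$ and one ancilla qubit. As $m-2$ is even, the amplitudes in layer $m-1$ equal those in layer $1$.

After step 3, the link from $y$ to the sink has amplitude $8^{-1/2}(-1)^{(\alpha+\alpha')\cdot y}$, where $\alpha'$ is the coordinate of the sink. If $b'=1$, this state is the in-state of the sink. If $b'=0$, it is orthogonal to all in-states. Step 4 thus returns the original link with phase $(-1)^{b'}$. By linearity we have implemented $D_{j+1}$.

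The procedure makes at most $10m$ calls to $D_j$ and uses $O(m)$ other operations. Hence $D_{k+1}$ costs $O((10m)^kR)=m^{O(w)}$ queries. All levels share $A$ and $B$, and each level adds one qubit. We prepare the top link from $\ket\rho$ by exact amplification, and a Hadamard test of $D_{k+1}$ returns $b$. This proves (i).

The algorithm uses the oracle only to prepare two copies of $\ket\rho$ and to perform controlled reflections about $\ket\rho$. By Lemma~\ref{lem:dme}, each reflection can be simulated to error $1/(10Q)$ from a stream of $O(Q)$ copies of $\ket\rho$. This proves (ii).
\end{proof}

\vspace{0.2cm}
\noindent\textbf{Applications---}Theorem~\ref{thm:main} limits three ways of replacing purified access by copies. In this section $a=n$.

First, sample-to-query lifting cannot preserve memory. The simulation of Ref.~\cite{TWZ} solves our problem with $O(Q^2)$ copies. Now take $m=2w^2$ with $w$ growing, so that $w=\Theta(\log Q/\log\log Q)$. The lower bound becomes $2^{\Omega(w^2)}=Q^{\omega(1)}$. Any general simulation that uses $\mathrm{poly}(Q)$ copies must therefore enlarge the memory by a factor $\Omega(\log Q/\log\log Q)$.

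Second, random purification~\cite{TWZ} cannot be streamed efficiently in linear memory. Suppose that a device with $O(n)$ qubits of memory consumes copies of $\rho$ and emits $M$ registers one at a time. Suppose that their joint state is within trace distance $1/10$ of a mixture of states $\ket\rho\bra\rho^{\otimes M}$. Feeding them to the algorithm in (ii) gives a streaming algorithm with $O(n)$ qubits. Hence, for a suitable polynomial $M(n)$ that depends on the constant in the memory bound, the device needs $2^{\Omega(n)}$ copies in the worst case.

Third, density matrix exponentiation~\cite{LMR} is not a substitute for a purification. Consider an algorithm on $wn$ qubits that uses a total of $q$ copies of $\rho$ and controlled gates $e^{-i\rho t}$ with $|t|\le\pi$. By Lemma~\ref{lem:dme} and a constant number of repetitions, it yields a streaming algorithm with the same memory and $O(q^2)$ copies. On our problem it therefore needs $q=\Omega(\sqrt{2^m/w})$.

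\vspace{0.2cm}
\noindent\textbf{Conclusion---}The quadratic limit on the advantage of purified access depends on quantum memory being free. When both learners are restricted to linear memory, the advantage can be exponential, and this holds for purifying registers as large as the system.

Our problem was built for this purpose, and the degree of the polynomial query bound grows with $w$. It is open whether a physically motivated property shows the same gap. It is also open whether, for algorithms that work with every purification of size $a\ge n$, a memory overhead polylogarithmic in $Q$ always allows a simulation with $\mathrm{poly}(Q)$ copies.

\begin{thebibliography}{99}
\bibitem{ZWZY} Y. Zhang, Y. Wu, Y. Zhou, and X. Yuan, Measuring less to learn more: quadratic speedup in learning nonlinear properties of quantum density matrices, arXiv:2509.01571.
\bibitem{Wang} Q. Wang, Information-theoretic lower bounds for approximating monomials via optimal quantum Tsallis entropy estimation, arXiv:2509.03496.
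\bibitem{WZ} Q. Wang and Z. Zhang, Quantum lower bounds by sample-to-query lifting, SIAM J. Comput. (2025).
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.
\bibitem{CWZ} K. Chen, Q. Wang, and Z. Zhang, A list of complexity bounds for property testing by quantum sample-to-query lifting, arXiv:2512.01971.
\bibitem{LGDC} Z. Liu, W. Gong, Z. Du, and Z. Cai, Exponential separations between quantum learning with and without purification, arXiv:2410.17718.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, arXiv:2111.05881.
\bibitem{CCHL2} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, A hierarchy for replica quantum advantage, arXiv:2111.05874.
\bibitem{AS} S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory, arXiv:2607.02444.
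\bibitem{TS} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.
\bibitem{Hier} An exponential memory hierarchy in quantum learning: causal limits on qubit reuse, arXiv:2612.48722.
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).
\bibitem{CR} S. A. Cook and C. W. Rackoff, Space lower bounds for maze threadability on restricted machines, SIAM J. Comput. 9, 636 (1980).
\bibitem{BS} P. Berman and J. Simon, Lower bounds on graph threading by probabilistic machines, FOCS (1983).
\bibitem{AA} S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, SIAM J. Comput. 47, 982 (2018).
\bibitem{BV} E. Bernstein and U. Vazirani, Quantum complexity theory, SIAM J. Comput. 26, 1411 (1997).
\bibitem{Szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, FOCS (2004).
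\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, Quantum principal component analysis, Nat. Phys. 10, 631 (2014).
\bibitem{KLLOY} S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, Hamiltonian simulation with optimal sample complexity, npj Quantum Inf. 3, 13 (2017).
\bibitem{BCCKS} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, and R. D. Somma, Exponential improvement in precision for simulating sparse Hamiltonians, STOC (2014).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).
\end{thebibliography}

\onecolumngrid
\section*{End Matter}

\subsection{Proof of Theorem~\ref{thm:pebble}}

Refine the outcomes of the instruments so that each has one Kraus operator. Fix the sequence $v_1,\dots,v_L$ and the labels. Let $\gamma=(Lr)^{-C_1r}$, where $C_1$ is a large constant, and put $\delta=\gamma^r$. For $C_0$ large enough, we have $d>r!\,\delta^{-r}$ and $e^{L^2/d}\le1.001$.

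\emph{Purifying the names.} Let $\mathcal F$ be the bosonic Fock space with modes $(i,v)$, where $i\in[d]$ is an \emph{index} and $v$ is a vertex. Write $\hat a_{iv}$ for the annihilation operators and $n_v$ for the number of particles with vertex $v$. Define
\[
A_v=\frac1{\sqrt d}\sum_{i=1}^d\ket i\otimes\hat a_{iv}^\dagger,\qquad A_v^\dagger A_v=1+\frac{n_v}d .
\]
The first tensor factor is the register handed to the algorithm. Apply $A_{v_1},\dots,A_{v_L}$ to the vacuum and trace out $\mathcal F$. By Wick's formula the result is $\mathbb E\bigotimes_t\ket{g_{v_t}}\bra{g_{v_t}}$, where the $g_v$ are independent complex Gaussian vectors with covariance $I/d$. The length and direction of $g_v$ are independent, so this is the true averaged input times a scalar in $[1,e^{L^2/d}]$.

We therefore run the algorithm on the outputs of the operators $A_v$, and call the squared norm of a branch its \emph{weight}. There are never more than $L$ particles. So the products of operators $A_v$ that occur below have squared norm at most $e^{L^2/d}$, and the total weight is at most $e^{L^2/d}$.

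We modify this process by removing particles. Whenever $r$ particles are present after a step of the algorithm, we repeat the following attempt until it succeeds. Conditional on all outcomes so far, the normalized state $\Psi$ of the memory and $\mathcal F$ is pure and has definite numbers $n_v$. The attempt will preserve both properties.

\emph{Choosing a projector.} Regard the $r$ particles as a symmetric tensor, and let $\omega$ be the reduced state of their indices on $(\mathbb C^d)^{\otimes r}$. It is permutation invariant. Their vertices can be ordered in at most $r!$ ways, so $\operatorname{rank}\omega\le d^Wr!$.

Let $P_r$ project onto the support of $\omega$. For $u=r,\dots,1$, let $P_{u-1}$ be the spectral projector of $\Tr_1P_u/d$ for the eigenvalues above $\delta$. Each $P_u$ is a permutation-invariant projector on $(\mathbb C^d)^{\otimes u}$. Taking traces gives $\operatorname{rank}P_{u-1}\le\operatorname{rank}P_u/(\delta d)$. Hence $\operatorname{rank}P_0\le r!/(\delta^rd)<1$, and $P_0=0$. Moreover $\Tr_1P_u/d\le\delta+P_{u-1}$, which iterates to
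\begin{equation}\label{eq:sound}
d^{-j}\Tr_{1,\dots,j}P_u\le j\delta+P_{u-j}\qquad(1\le j\le u).
\end{equation}

Let $q_u$ be the expectation of $P_u$ in the $u$-particle marginal of $\omega$, so that $q_r=1$ and $q_0=0$. Choose the least $u$ with $q_u\ge\gamma^{r-u}$. Then $u\ge1$, and
\begin{equation}\label{eq:q}
\delta\le\gamma q_u,\qquad q_{u-j}\le\gamma q_u\quad(1\le j\le u).
\end{equation}

\emph{One removal attempt.} With $p_1,\dots,p_u$ running over the modes, put
\[
\hat a^{(u)}=\sum_{p_1,\dots,p_u}\ket{p_1,\dots,p_u}\otimes\hat a_{p_1}\cdots\hat a_{p_u},\qquad J=P_u\,\hat a^{(u)} .
\]
Thus $\hat a^{(u)}$ moves $u$ particles into new registers, and $P_u$ acts on the indices in those registers. On $r$-particle states $J^\dagger J\le r!$, and $J^\dagger J$ preserves every $n_v$.

The attempt is the instrument with Kraus operators $\sqrt\delta\,J$ (success) and $(1-\delta J^\dagger J)^{1/2}$ (failure). After a success, the indices and vertices of the removed particles are measured. The success probability is
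\begin{equation}\label{eq:success}
\delta\,\|J\Psi\|^2=\delta\,\frac{r!}{(r-u)!}\,q_u\ \ge\ \delta q_u\ \ge\ \gamma^{2r} .
\end{equation}
In particular, the repetition ends with probability one.

\emph{The effect of one attempt.} Suppose that no further attempts will be made. Let $\mathbf A$ be the product of the remaining operators $A_{v_t}$. Let $0\le E\le I$ be the acceptance operator of the rest of the algorithm, which acts on the memory and the future registers. Without the present attempt, the acceptance weight is $\bra{\mathbf A\Psi}E\ket{\mathbf A\Psi}$.

Both $J^\dagger$ and $\mathbf A$ contain only creation operators, so they commute. Also, $E$ commutes with $J$. Expanding the square root shows that the attempt changes the acceptance weight by
\begin{equation}\label{eq:change}
\delta\bra{\mathbf AJ\Psi}E\ket{\mathbf AJ\Psi}-\delta\operatorname{Re}\bra{J\mathbf A\Psi}E\ket{\mathbf AJ\Psi}+O(\delta^2r!^2)
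=-\delta\operatorname{Re}\bra\Delta E\ket{\mathbf AJ\Psi}+O(\delta^2r!^2),
\end{equation}
where $\Delta=J\mathbf A\Psi-\mathbf AJ\Psi$.

To bound $\Delta$, commute the annihilation operators through $\mathbf A$. This gives at most $(L+1)^r$ terms. In each of them, some number $j\ge1$ of annihilation operators have been contracted with future creation operators. A contraction with $A_v$ puts a removed particle and a future register in the state $d^{-1/2}\sum_i\ket{i,v}\ket i$, so their indices are maximally entangled. The other $u-j$ removed particles come from $\xi=\hat a^{(u-j)}\Psi$. The uncontracted operators $A_v$ commute with $P_u$ and have joint squared norm at most $2$. By Eqs.~\eqref{eq:sound} and~\eqref{eq:q}, the squared norm of the term is at most
\[
2\bra\xi d^{-j}\Tr_{1,\dots,j}P_u\ket\xi\ \le\ 2\,r!\,(j\delta+q_{u-j})\ \le\ 2\,(r+1)!\,\gamma q_u .
\]
Hence $\|\Delta\|\le(Lr)^{O(r)}\sqrt{\gamma q_u}$, while $\|\mathbf AJ\Psi\|^2\le2\,r!\,q_u$. Using $\delta\le\gamma q_u$ for the remainder, we find that Eq.~\eqref{eq:change} has absolute value at most $(Lr)^{O(r)}\sqrt\gamma\,\delta q_u$. By Eq.~\eqref{eq:success}, this is at most $(Lr)^{O(r)}\sqrt\gamma$ times the success probability of the attempt.

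\emph{Summing the errors.} Insert the attempts one by one in chronological order, so that the preceding bound applies at each insertion. Every success removes at least one particle, so a branch has at most $L$ successes. After any number of insertions, the total change in acceptance weight is therefore at most $2L\,(Lr)^{O(r)}\sqrt\gamma$. This is below $1/200$ for $C_1$ large enough. The bound passes to the limit, because the repetitions end with probability one.

\emph{The pebble machine.} In the modified process, at most $W$ particles are present before each arrival. The machine holds the vertices with $n_v>0$ and assigns them temporary symbols. It stores a classical description of $\Psi$ in terms of these symbols. An arriving vertex gets the symbol of an equal held vertex, if there is one, and a new symbol otherwise. The machine applies $A_v/\sqrt{1+n_v/d}$ to its description. It then samples the outcomes of the algorithm and of the removal attempts, and drops every vertex whose number $n_v$ has fallen to zero.

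All these operations, including the choice of $u$ and $P_u$, are unaffected by renaming the vertices. The probability of each branch thus equals its weight in the modified process, up to a factor in $[e^{-L^2/d},1]$ from the normalization. Together with the scalar in the Gaussian formula, the total error is below $1/100$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The gadgets $G_j(0)$ and $G_j(1)$ have the same vertices and links. Since coordinates are hidden, they differ observably only in the bits at depth $0$. Let $\Gamma$ be the group that independently permutes the seven nonzero vertices in each of the layers $X_1,\dots,X_{m-1}$, moving the children along with their links. Let $\mathcal G_j$ be generated by $\Gamma$ and by a copy of $\mathcal G_{j-1}$ acting inside each child, with $\mathcal G_0$ trivial. This group preserves links, depths and positions, but it need not preserve the bits.

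A \emph{run} is a sequence of tuples of vertices that starts from the empty tuple. Each step appends a vertex or deletes an entry. Its \emph{length} is the number of appended vertices, and its \emph{width} is the size of its largest tuple. Its \emph{trace} records the type of each step, the place of each deleted entry, the $\mathcal G_j$-orbit of each tuple, and the bit of each appended vertex of depth $0$. Let $Z_j^b(\tau)$ be the number of runs in $G_j(b)$ with trace $\tau$.

\begin{lemma}\label{lem:trace}
For every trace $\tau$ of length $L$ and width at most $j$, there is a number $Z(\tau)\ge0$ such that
\[
e^{-jL\theta}Z(\tau)\le Z_j^b(\tau)\le e^{jL\theta}Z(\tau)\qquad\text{for both }b=0\text{ and }b=1 .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the run is empty. Let $j\ge1$.

\emph{Step 1: Reduction to a chain of links.} The \emph{address} of a vertex is the vertex itself if it lies in a layer of the top gadget. Otherwise it is the link of the top gadget whose child contains the vertex. The $\mathcal G_j$-orbit of a tuple is specified by the $\Gamma$-orbit of its tuple of addresses, together with the $\mathcal G_{j-1}$-orbit of its part in each child.

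An \emph{epoch} is a maximal time interval during which a given child contains an entry of the tuple. The trace $\tau$ determines the epochs, and it induces a trace $\tau_\epsilon$ inside the child for each epoch $\epsilon$. The lengths of these traces sum to at most $L$. Once the addresses are fixed, the runs inside different epochs can be chosen independently. Therefore
\begin{equation}\label{eq:epochs}
Z_j^b(\tau)=\sum_{\text{address sequences}}\ \prod_\epsilon Z_{j-1}^{\,b(\epsilon)}(\tau_\epsilon).
\end{equation}
The sum is over address sequences with the prescribed $\Gamma$-orbits, and $b(\epsilon)$ is the value of the child visited in epoch $\epsilon$.

If $\tau_\epsilon$ has width at most $j-1$, we replace its factor by the number $Z(\tau_\epsilon)$ from the induction hypothesis. These replacements change Eq.~\eqref{eq:epochs} by a factor within $e^{\pm(j-1)L\theta}$.

In each remaining epoch there is a time at which the entire tuple lies in one child. Choose one such time for each of these epochs. List the addresses at these times in chronological order as $f_1,\dots,f_p$, where $p\le L$. At each such time the whole tuple of addresses is determined by $f_s$, so the address sequences before and after it can be counted separately. Up to a factor independent of $b$, the sum has become
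\begin{equation}\label{eq:chain}
\sum_{f_1,\dots,f_p}\ \prod_{s=1}^ph_s\bigl(\operatorname{val}f_s\bigr)\prod_{s=1}^{p-1}K_s(f_s,f_{s+1}).
\end{equation}
Here each $f_s$ ranges over one $\Gamma$-orbit of links, and $\operatorname{val}f_s$ is the value of its child. The function $h_s$ is $b'\mapsto Z_{j-1}^{b'}(\tau_\epsilon)$ for the corresponding epoch. The kernel $K_s\ge0$ counts address sequences between two consecutive chosen times, so it is $\Gamma$-invariant and independent of $b$. The counts before $f_1$ and after $f_p$ are constant by $\Gamma$-invariance.

\emph{Step 2: Symmetry.} Call a coordinate of $f_s$ \emph{free} if it is nonzero and lies in one of the layers $1,\dots,m-1$. The orbit of $f_s$ fixes its position and the layers of its free coordinates. Each free coordinate ranges over the seven nonzero vectors. The kernel $K_s$ depends only on whether free coordinates of $f_s$ and $f_{s+1}$ in a common layer are equal.

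Call $f_s$ a \emph{left term} if its position is $1$, a \emph{right term} if its position is $m$, and \emph{interior} otherwise. Let $g\in\mathrm{GL}_3(\F_2)$ act as $g$ on even layers and as $(g^{\mathsf T})^{-1}$ on odd layers. This action preserves every $K_s$ and the value of every interior term. Only the values of the right terms depend on $b$.

A \emph{crossing} is a stretch of the chain from a left term to a right term, or the reverse, with only interior terms between them. Sum over its interior terms, including their factors $h_s$ and all kernels in the stretch. The result is a nonnegative $\mathrm{GL}_3$-invariant kernel $M$ between the free coordinates of the two ends. We claim that there is a constant $\kappa\ge0$ with
\begin{equation}\label{eq:flat}
e^{-\theta}\kappa\le M\le e^\theta\kappa\qquad\text{entrywise}.
\end{equation}

\emph{Step 3: Proof of the claim.} By symmetry, suppose that the crossing goes from left to right. If two consecutive terms have no free coordinates in a common layer, then $M$ is a product of an invariant function of the left end and an invariant function of the right end. Since $\mathrm{GL}_3$ is transitive on nonzero vectors, $M$ is constant.

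Otherwise the ends have free coordinates in layers $1$ and $m-1$, and consecutive terms always share a layer. For $t=1,\dots,m-2$, consider the first term of the crossing that has a free coordinate beyond layer $t$. It must have free coordinates in layers $t$ and $t+1$, and it shares only layer $t$ with its predecessor. Thus the part of the chain before it is coupled to the rest only through its coordinate $x_t$ in layer $t$. Cutting at $x_1,\dots,x_{m-2}$ gives
\[
M=M_0M_1\cdots M_{m-2}.
\]
Each factor is a nonnegative invariant $7\times7$ matrix. The matrix $M_0$ joins layer $1$ to itself, and $M_t$ joins layer $t$ to layer $t+1$ for $t\ge1$. By transitivity, each has constant row and column sums.

Pairs of nonzero vectors in adjacent layers form two orbits, given by $x\cdot y=0$ and $x\cdot y=1$. For $t\ge1$ it follows that $M_t=\mu F+\nu(\mathbf 1-F)$ with $\mu,\nu\ge0$. Here $\mathbf 1$ is the all-ones matrix and $F$ is the incidence matrix of the Fano plane, which satisfies $FF^{\mathsf T}=2I+\mathbf 1$. The row sum of $M_t$ is $3\mu+4\nu$. Its norm on vectors with zero sum is
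\[
\sqrt2\,|\mu-\nu|\le\tfrac12(3\mu+4\nu).
\]
The norm of $M_0$ is at most its row sum. So $M$ is a nonnegative multiple of $\mathbf 1/7+\Xi$ with $\|\Xi\|\le2^{2-m}$. Its entries lie within a factor $1\pm28\cdot2^{-m}$ of a constant, which gives Eq.~\eqref{eq:flat} for $m\ge8$.

\emph{Step 4: Removing the dependence on $b$.} Replace the kernel of every crossing by its constant $\kappa$, which does not depend on $b$. There are at most $L$ crossings, so Eq.~\eqref{eq:chain} changes by a factor within $e^{\pm L\theta}$.

The sum now factors into blocks, none of which contains both a left term and a right term. A block without right terms does not depend on $b$. In a block without left terms, change variables by an element $g$ with $g\alpha=\beta$. Since $m$ is even, this turns the sum for $b=1$ into the sum for $b=0$. The resulting expression is therefore independent of $b$. Taking it as $Z(\tau)$, with the constant factors from Step 1, completes the induction.
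\end{proof}

To prove Theorem~\ref{thm:lower}, associate a run in $G_k(b)$ with each execution of the machine. For each incoming link, append its three vertices. After the machine has processed them, delete entries so that exactly one remains for each vertex that it holds. This run has length $3N$ and width at most $W+3\le k$.

The trace determines all labels and equalities seen by the machine. It also certifies that each incoming triple is a link. Hence the probability of a given trace $\tau$ together with a given sequence of decisions and output is $R^{-N}Z_k^b(\tau)$ times a product of decision probabilities that does not depend on $b$. By Lemma~\ref{lem:trace}, the acceptance probabilities for the two values of $b$ are within a factor $e^{6kN\theta}$ of each other. Both are at most $1$, so they differ by at most $e^{6kN\theta}-1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

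Suppose that a streaming algorithm with $wn$ qubits uses $1\le N\le c\,2^m/w$ copies. Choose the names as a Haar-random orthonormal family. Such a family arises by applying Gram--Schmidt to at most $3R$ independent Haar-random vectors, and this moves each state by expected trace distance at most $\sqrt{3R/d}$. Replacing the names by independent vectors therefore changes the acceptance probability by at most $3N\sqrt{3R/d}$. For $C$ large enough, this is at most $1/100$.

Each copy consists of a classical label and the three names of a uniformly random link. We supply the names one at a time and let the algorithm store the first two until the third arrives. Since $n\le5\log d$, its memory then has dimension at most $d^W$ with $W=5w+2$. Note that $k=W+3$.

Put $L=3N$. For $C$ large enough, the hypothesis $n\ge Cw^3(m+\log w)$ gives $d\ge(Lr)^{C_0r^3}$. Theorem~\ref{thm:pebble} then yields a $W$-pebble machine with the same acceptance probabilities up to another $1/100$. For $c$ small enough, Theorem~\ref{thm:lower} shows that the acceptance probabilities of this machine for $b=0$ and $b=1$ differ by at most $1/100$.

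The averaged acceptance probabilities of the streaming algorithm thus differ by at most $5/100$. Success probability $2/3$ on every input would make them differ by at least $1/3$. \qed

\section*{Supplementary Information}
\subsection{Background}

We use two standard tools.

\begin{lemma}[Exact amplification~\cite{BCCKS,GSLW}]\label{lem:amp}
Let $U$ be a unitary and let $\Pi,\Pi'$ be projectors. Let $\mathcal K$ be a subspace of the range of $\Pi$ spanned by right singular vectors of $\Pi'U\Pi$ whose singular values are $0$ or a known number $s$. Suppose that $s\ge\sin\frac\pi{4p+2}$ for an integer $p\ge0$. With one ancilla qubit, $2p+1$ uses of $U$ or $U^\dagger$, and $O(p+1)$ controlled reflections about $\Pi$ and $\Pi'$, one can implement a unitary $\widetilde U$ such that
\[
(\Pi'\otimes\bra0)\,\widetilde U\,(\Pi\otimes\ket0)=\Pi'U\Pi/s\qquad\text{on }\mathcal K .
\]
\end{lemma}

The ancilla lowers $s$ to $\sin\frac\pi{4p+2}$, and $p$ rounds of oblivious amplitude amplification raise it to $1$. Suppose that $\Pi'U\Pi/s$ acts on $\mathcal K$ as a projector $P$. Then applying $\widetilde U$, flipping the sign on the range of $\Pi'\otimes\ket0\bra0$, and applying $\widetilde U^\dagger$ implements $I-2P$ on $\mathcal K$ exactly.

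\begin{lemma}[Density matrix exponentiation~\cite{LMR,KLLOY}]\label{lem:dme}
For any state $\sigma$ and $|t|\le\pi$, the controlled gate $e^{-i\sigma t}$ can be implemented to diamond-norm error $\varepsilon$ with $O(1/\varepsilon)$ copies of $\sigma$. Each copy undergoes one controlled partial swap with the target and is then discarded. For pure $\sigma$ and $t=\pi$, the gate is the reflection $I-2\sigma$.
\end{lemma}

\end{document}
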